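\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Reg}{\mathtt{Reg}}
\newcommand{\Glin}{\Gamma^\star_{\mathrm{lin}}}
\newcommand{\glin}{g^\star_{\mathrm{lin}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bpi}{\bm{\pi}}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{\LARGE On the Price of Linearity in Minimizing Regret\\ over an Unknown Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret-optimal control compares a causal policy with a clairvoyant one that knows all disturbances. The clairvoyant policy also knows the horizon, and changes with it. We ask how well a single causal policy can compete with the clairvoyant policies of all horizons at once. We consider unconstrained stabilizable linear systems started at rest, positive definite quadratic stage costs without terminal cost, and worst-case regret per unit of disturbance energy. For each fixed horizon, linear policies are known to be optimal. We prove that, when the horizon is unknown, their worst-case loss relative to nonlinear policies is a factor of exactly 9. The standard infinite horizon regret-optimal controller is always within this factor, and there are systems of growing dimension on which the loss of the best linear policy tends to 9. We then show that the optimal regret over linear policies is the value of a semidefinite program of size independent of time, whereas computing the optimum over all causal policies is NP-hard. Last, an example with two states shows that not knowing the horizon can increase the optimal regret by an arbitrarily large factor.
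\end{abstract}

\section{Introduction}
Classical $\mathcal{H}_2$ and $\mathcal{H}_\infty$ designs judge a controller by its own cost, in expectation or in the worst case \cite{hassibi1999}. Regret-optimal control judges it by its excess cost over a clairvoyant policy, which selects its inputs after seeing the whole disturbance sequence. The aim is to make the gain from the disturbance energy to this excess as small as possible.

For linear dynamics and quadratic costs, the problem is well understood once a horizon has been chosen. The finite horizon case reduces to $\mathcal{H}_\infty$ synthesis \cite{goel2023regret}, and the infinite horizon case to a Nehari problem \cite{sabag2021}. In both cases the optimum is easy to compute, and nonlinear policies bring no improvement, see in particular \cite[Th.~3]{sabag2021}. Extensions cover safety constraints \cite{martin2022safe,didier2022} and, more recently, preview \cite{liu2026}, finite-state systems \cite{polatov2026}, and distributional ambiguity \cite{fiechtner2026}. All of these formulations give the horizon to the designer.

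Receding horizon control brings several horizons into the same problem. Martin, Furieri, D\"orfler, Lygeros, and Ferrari-Trecate \cite{martin2023} plan against a finite horizon clairvoyant policy and assess the closed loop against the infinite horizon one. To connect the two, they prove monotonicity relations among the clairvoyant costs of different horizons \cite[Lem.~2]{martin2023}. This family of benchmarks raises a question of its own. A running controller may be stopped and evaluated at any time $T$, and the best performance in hindsight is then that of the clairvoyant policy for that particular $T$. \emph{How well can one policy compete with the whole family, and are linear policies still sufficient?}

In online learning, guarantees of this kind are called anytime guarantees, and their price has been studied for prediction with expert advice \cite{luo2014,harvey2020}. In control, regret bounds that hold for all $T$ and grow linearly in $T$ have been related to stability \cite{karapetyan2022}. Requiring a quadratic inequality on every finite interval is also what separates hard from soft integral quadratic constraints \cite{megretski1997}. Nehari problems with competing objectives have been studied over linear time-invariant maps \cite{helton1995}, and nonlinear controllers are known to help for peak-to-peak criteria \cite{stoorvogel1995}. To our knowledge, the optimal anytime regret against clairvoyant policies has not been studied.

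\emph{Contributions:}
We answer the question for unconstrained stabilizable systems started at rest, with positive definite stage costs and no terminal cost. Our main result is that the worst-case price of linearity is exactly 3 in performance level, that is, 9 in regret. The upper bound is elementary, and is met by the controller of \cite{sabag2021}. The main difficulty is the lower bound, which must hold for all linear policies, including time-varying ones with unbounded memory. We obtain it by showing that the clairvoyant policies of a single time-invariant system can emulate any finite list of linear targets. We then exhibit targets that a nonlinear predictor, based on the $p$-norm filter of \cite{kivinen2006}, follows almost three times more closely than any linear one. We also settle the complexity of both problems. The optimal linear level is given by a linear matrix inequality, and is approached by time-invariant controllers that add one filter of the order of the plant to state feedback. Computing the optimal level over all causal policies is NP-hard.

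\emph{Organization:} Section~\ref{sec:problem} states the problem and recalls properties of clairvoyant policies. Section~\ref{sec:targets} studies causal approximation of several targets and embeds it into control. Section~\ref{sec:price} determines the price of linearity. Section~\ref{sec:computation} treats computation and solves an example in closed form. Section~\ref{sec:conclusion} concludes. Longer proofs are in the appendix.

\emph{Notation:} We write $\norm{\cdot}$ for the Euclidean norm, the $\ell_2$ norm, and the induced operator norm, and $\norm{\cdot}_4$ for the vector $4$-norm. Boldface letters denote signals, policies, and operators on signals. We use $\col(\cdot)$ for vertical stacking, $Y^\dagger$ for the pseudo-inverse, and $e_i$ for the standard basis vectors.

\section{Problem Statement and Preliminaries}
\label{sec:problem}
We consider the system
\begin{equation}
\label{eq:system}
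x_{t+1}=Ax_t+Bu_t+w_t\,,\qquad x_0=0\,,
\end{equation}
with $x_t,w_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$. For $T\in\mathbb{N}\cup\{\infty\}$ and $\bw\in\ell_2$, the cost of an input sequence $\bu$ and the clairvoyant cost are
\begin{equation*}
J_T(\bu,\bw)=\sum_{t=0}^{T-1}\ell(x_t,u_t)\,,\quad C_T(\bw)=\min_{\bu}J_T(\bu,\bw)\,,
\end{equation*}
where $\ell(x,u)=x^\top Qx+u^\top Ru$. We write $\bu^c_T$ for the minimizer, extended by zero if $T$ is finite. The following assumption holds throughout.

\begin{assumption}
\label{ass:standing}
$(A,B)$ is stabilizable, $Q\succ0$, and $R\succ0$.
\end{assumption}

A causal policy $\bpi$ is any sequence of maps $u_t=\pi_t(w_0,\dots,w_{t-1})$. Since past disturbances can be recovered from \eqref{eq:system}, this is the same as feedback from current and past states. The policy is linear if every $\pi_t$ is linear. Its regret at horizon $T$ is
\begin{equation*}
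\Reg_T(\bpi,\bw)=J_T(\bpi(\bw),\bw)-C_T(\bw)\,.
\end{equation*}
Its performance level $\gamma_T(\bpi)$ is the least $\gamma\geq0$ such that
\begin{equation}
\label{eq:level}
\Reg_T(\bpi,\bw)\leq\gamma^2\norm{\bw}^2\,,\quad\forall\bw\in\ell_2\,,
\end{equation}
and is infinite if there is no such $\gamma$. For finite $T$, one may equivalently count only the energy of $w_0,\dots,w_{T-1}$. We define the \emph{anytime level} as
\begin{equation*}
\Gamma(\bpi)=\sup_{T\in\mathbb{N}}\gamma_T(\bpi)\,.
\end{equation*}
We denote by $\Gamma^\star$ its infimum over causal policies, and by $\Glin$ its infimum over linear causal policies. Both are finite, because a stabilizing state feedback has cost at most a constant times $\norm{\bw}^2$. Note that \eqref{eq:level} is a gain bound without additive constant. We make no claims about the long-run average regret under persistent disturbances.

The anytime level also covers unknown discounting. Any non-increasing, finitely supported weights $\alpha_t\geq0$ form a non-negative combination of indicators of intervals $[0,T-1]$. Hence $\Gamma(\bpi)\leq\gamma$ if and only if, for all such weights, the regret of $\bpi$ for the cost $\sum_t\alpha_t\ell(x_t,u_t)$ is at most $\gamma^2\sum_t\alpha_t\norm{w_t}^2$.

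\subsection{The Family of Clairvoyant Policies}
Let $|\bu|_T=J_T(\bu,0)^{1/2}$. These seminorms are non-decreasing in $T$, and $|\bu|_\infty$ may be infinite. Starting from $\Sigma_0=0$ and $\hat x_0=0$, we define
\begin{gather*}
\hat A_t=A(I+\Sigma_tQ)^{-1}\,,\qquad \hat Q_t=(Q^{-1}+\Sigma_t)^{-1}\,,\\
\Sigma_{t+1}=\hat A_t\Sigma_tA^\top+BR^{-1}B^\top,\quad \hat x_{t+1}=\hat A_t\hat x_t+w_t\,.
\end{gather*}
The next lemma collects known facts from \cite{hassibi1999,goel2023regret,sabag2021}. Appendix~\ref{app:facts} adapts them to our setting.

\begin{lemma}
\label{le:facts}
The following statements hold.
\begin{enumerate}
\item[(a)] $J_T(\bu,\bw)-C_T(\bw)=|\bu-\bu^c_T|_T^2$ for all $T\leq\infty$.
\item[(b)] $C_T(\bw)=\sum_{t<T}\hat x_t^\top\hat Q_t\hat x_t$ for all $T\in\mathbb{N}$. The pair $(\hat A_t,\hat Q_t)$ converges to a pair $(\hat A,\hat Q)$, with $\hat A$ Schur stable and $\hat Q_t\succeq\hat Q\succ0$. The stationary filter
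\begin{equation}
\label{eq:filter}
\xi_{t+1}=\hat A\xi_t+w_t\,,\qquad\xi_0=0\,,
\end{equation}
satisfies $\sum_{t<T}\xi_t^\top\hat Q\xi_t\leq C_T(\bw)$.
\item[(c)] There is a linear time-invariant policy $\bpi^\star_\infty$ that minimizes $\gamma_\infty$ over all causal policies.
\end{enumerate}
\end{lemma}

\subsection{Why the Horizon Matters for Regret}
An infinite horizon $\mathcal{H}_\infty$ bound holds at every finite horizon, since $J_T\leq J_\infty$. For \eqref{eq:system}, the same is true of the competitive ratio \cite{goel2023competitive}. Indeed, neither $J_T$ nor $C_T$ depends on $w_t$ for $t\geq T-1$. We may therefore choose $w_{T-1}$ to bring the clairvoyant state to zero at time $T$, and set all later disturbances to zero. This makes $C_\infty=C_T$, so any bound $J_\infty\leq\alpha C_\infty$ valid for all $\bw$ implies $J_T\leq\alpha C_T$.

For regret this argument fails, because the new $w_{T-1}$ carries energy. Section~\ref{subsec:example} shows that the resulting gap can be arbitrarily large. The gap does vanish if both the policy and the benchmark are charged the cost-to-go of the linear quadratic regulator at time $T$, as \eqref{eq:squares} shows. Our interest is in the cost actually incurred up to the stopping time.

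\section{Causal Approximation of Several Targets}
\label{sec:targets}
By Lemma~\ref{le:facts}(a), an anytime policy must stay close to all the sequences $\bu^c_T$ at once. We first study this task without dynamics.

Let $z=\col(z_0,\dots,z_{L-1})$ and $v=\col(v_0,\dots,v_{L-1})$, with $z_k\in\mathbb{R}^b$ and $v_k\in\mathbb{R}^a$. A map $f:z\mapsto v$ is causal if $v_k$ depends only on $z_0,\dots,z_{k-1}$. Given target matrices $N_1,\dots,N_q\in\mathbb{R}^{La\times Lb}$, let $g(f)$ be the least $g\geq0$ such that
\begin{equation*}
\norm{f(z)-N_iz}\leq g\norm{z}\,,\quad\forall z\,,~i=1,\dots,q\,.
\end{equation*}
Let $g^\star$ and $\glin$ be the infima of $g(f)$ over causal maps and over linear causal maps, respectively.

These two values differ already in simple cases. Suppose that a scalar $v_1$ must approximate $n_i^\top z_0$ for three unit vectors $n_i\in\mathbb{R}^2$ at mutual angles $2\pi/3$. The best linear rule is $v_1=0$, with level $1$. The midpoint of the largest and smallest target achieves $\sqrt3/2$. Causality over many stages allows a much wider gap.

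\begin{proposition}
\label{prop:gap}
Let $L\geq2^{11}$ be a power of two, let $a=b=1$, and let $h_1,\dots,h_L$ be an orthonormal basis of $\mathbb{R}^L$ with entries $\pm L^{-1/2}$. For the targets $N_i=I+2h_ih_i^\top$,
\begin{equation*}
\glin=3\,,\qquad (g^\star)^2\leq1+20L^{-1/4}\,.
\end{equation*}
\end{proposition}

Such a basis is given by the columns of a normalized Hadamard matrix. The proof is in Appendix~\ref{app:gap}, and the idea is as follows. If $z=h_i$, then one target equals $3z$ and all others equal $z$. The best response is $2z$, which requires predicting $z$. A linear causal map has zero trace, so on average over $i$ its output is orthogonal to $h_i$, and it misses the target $3z$ entirely. A nonlinear predictor can learn the few large coefficients of $z$ in the basis as the samples arrive.

We next show that every problem of this type is, up to a small error, an anytime control problem.

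\begin{lemma}
\label{le:embedding}
Let $\nu\geq\max\{1,\norm{N_1},\dots,\norm{N_q}\}$ and $\delta\in(0,1)$. There are $A,B,Q,R$ satisfying Assumption~\ref{ass:standing}, with $A$ nilpotent, $n=(L+q-1)L(a+b)$, and $m=La$, such that
\begin{equation*}
|\Gamma^\star-g^\star|\leq3\nu\delta\,,\qquad|\Glin-\glin|\leq3\nu\delta\,.
\end{equation*}
If the targets, $\nu$, and $\delta$ are rational, then these matrices are rational and can be computed in polynomial time.
\end{lemma}

The system, constructed in Appendix~\ref{app:embedding}, records $v$ and $z$ in a delay line. Each later stage of the line adds a cost that moves the minimizing $v$ from one target to the next, while barely changing the curvature in $v$. The stopping time thus selects the target.

\section{The Price of Linearity}
\label{sec:price}
We now present our main result. We first bound the anytime level of infinite horizon designs, and then show that no linear design admits a better universal bound.

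\subsection{Anytime Guarantees of Infinite Horizon Policies}
\begin{theorem}
\label{th:upper}
Let Assumption~\ref{ass:standing} hold. Any two causal policies $\bpi$ and $\bpi'$ satisfy
\begin{equation}
\label{eq:comparison}
\gamma_\infty(\bpi)\leq\Gamma(\bpi)\,,\qquad\Gamma(\bpi')\leq\gamma_\infty(\bpi')+2\Gamma(\bpi)\,.
\end{equation}
In particular, $\Gamma^\star\leq\Glin\leq\Gamma(\bpi^\star_\infty)\leq3\Gamma^\star$.
\end{theorem}

\begin{proof}
We may assume that $\Gamma(\bpi)$ is finite. Fix $\bw\in\ell_2$, and let $\bu=\bpi(\bw)$ and $\bu'=\bpi'(\bw)$. Since stage costs are non-negative, $C_T\leq C_\infty$, as in \cite[Lem.~2]{martin2023}. Hence $J_T(\bu,\bw)\leq C_\infty(\bw)+\Gamma(\bpi)^2\norm{\bw}^2$, and letting $T\to\infty$ gives the first inequality. Next, by Lemma~\ref{le:facts}(a) and $|\cdot|_T\leq|\cdot|_\infty$,
\begin{align*}
|\bu'-\bu^c_T|_T&\leq|\bu'-\bu^c_\infty|_\infty+|\bu^c_\infty-\bu|_\infty+|\bu-\bu^c_T|_T\\
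&\leq\big(\gamma_\infty(\bpi')+\gamma_\infty(\bpi)+\Gamma(\bpi)\big)\norm{\bw}\,,
\end{align*}
which gives the second. For the last claim, take $\bpi'=\bpi^\star_\infty$, use $\gamma_\infty(\bpi^\star_\infty)\leq\gamma_\infty(\bpi)\leq\Gamma(\bpi)$, and take the infimum over $\bpi$.
\end{proof}

The proof of \eqref{eq:comparison} treats each disturbance sequence separately and does not modify either policy. It therefore extends to constrained problems.

\begin{corollary}
Restrict \eqref{eq:level} to sequences with values in a set $\mathcal{W}$ containing the origin. Let $\mathcal{C}$ be any class of causal policies, for instance those that robustly satisfy given state and input constraints. If $\bpi'$ minimizes $\gamma_\infty$ over $\mathcal{C}$, then $\Gamma(\bpi')\leq3\inf_{\bpi\in\mathcal{C}}\Gamma(\bpi)$.
\end{corollary}

Here the benchmark remains unconstrained, and we do not claim that $\bpi'$ can be chosen linear.

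\subsection{Sharpness over All Linear Policies}
The policy $\bpi^\star_\infty$ ignores the finite horizon benchmarks, so one might expect a dedicated linear design to improve the constant. This is not the case.

\begin{theorem}
\label{th:lower}
For every power of two $L\geq2^{11}$, there is a system satisfying Assumption~\ref{ass:standing}, with $n=2L(2L-1)$ and $m=L$, for which
\begin{equation*}
\Gamma^\star\leq1+11L^{-1/4}\,,\qquad\Glin\geq3-L^{-1}\,.
\end{equation*}
Consequently, over systems of all dimensions that satisfy Assumption~\ref{ass:standing} and have $\Gamma^\star>0$,
\begin{equation*}
\sup~(\Glin/\Gamma^\star)^2=9\,.
\end{equation*}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:embedding} to the targets of Proposition~\ref{prop:gap}, with $\nu=3$ and $\delta=1/(9L)$, and use $g^\star\leq1+10L^{-1/4}$. Letting $L\to\infty$ and invoking Theorem~\ref{th:upper} gives the supremum.
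\end{proof}

On these systems, as on any other, linear policies are optimal for each horizon taken separately \cite{goel2023regret,sabag2021}. The advantage of nonlinear policies comes entirely from the unknown stopping time.

\section{Computing the Optimal Levels}
\label{sec:computation}
In this section, we show that $\Glin$ can be computed by convex optimization, whereas computing $\Gamma^\star$ is NP-hard. We then work out an example.

\subsection{Optimal Linear Policies}
The definition of $\Glin$ involves infinitely many feedback gains and one matrix inequality per horizon. Nevertheless, it reduces to a finite problem. For symmetric $Y,S\in\mathbb{R}^{n\times n}$, and for $M\in\mathbb{R}^{n\times n}$ and $K_1,K_2\in\mathbb{R}^{m\times n}$, let
\begin{align*}
\Omega&=\begin{bmatrix}Y&0&0\\0&S+\hat Q-\hat A^\top S\hat A&-\hat A^\top S\\0&-S\hat A&\gamma^2I-S\end{bmatrix},\\
E&=\begin{bmatrix}AY+BK_1&AM+BK_2-M\hat A&I-M\end{bmatrix},\\
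F&=\begin{bmatrix}Q^{1/2}Y&Q^{1/2}M&0\\R^{1/2}K_1&R^{1/2}K_2&0\end{bmatrix}.
\end{align*}
These matrices are jointly affine in $(Y,S,M,K_1,K_2,\gamma^2)$.

\begin{theorem}
\label{th:sdp}
Let Assumption~\ref{ass:standing} hold. Then $\Glin$ is the infimum of all $\gamma\geq0$ for which the inequalities
\begin{equation}
\label{eq:lmi}
\begin{bmatrix}\Omega&E^\top&F^\top\\E&Y&0\\F&0&I\end{bmatrix}\succeq0\,,\qquad S\succeq0\,,
\end{equation}
are feasible. For any solution, the time-invariant policy
\begin{equation}
\label{eq:controller}
u_t=K_1Y^\dagger(x_t-M\xi_t)+K_2\xi_t\,,
\end{equation}
with $\xi_t$ given by \eqref{eq:filter}, has anytime level at most $\gamma$. For every $\gamma>\Glin$ there is a solution with $Y\succ0$, and any such solution makes the closed loop with state $(x_t,\xi_t)$ exponentially stable.
\end{theorem}

The proof is in Appendix~\ref{app:sdp}. Condition \eqref{eq:lmi} is a dissipation inequality for the plant augmented with the filter, an augmentation that goes back to \cite{goel2023regret}. The storage function is non-negative, which is what permits stopping at any time. Its parametrization is of the type used in multi-objective synthesis \cite{scherer2000}. The substance of the theorem is the converse: every linear policy, whatever its memory and time dependence, yields a solution of \eqref{eq:lmi} at any level above its own.

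\subsection{Optimal Causal Policies}
By Theorems~\ref{th:upper} and~\ref{th:sdp}, a semidefinite program approximates $\Gamma^\star$ within a factor of 3. Arbitrary accuracy is harder to obtain.

\begin{theorem}
\label{th:hard}
Given rational $A,B,Q,R$ satisfying Assumption~\ref{ass:standing} and a rational $\gamma$, it is NP-hard to decide whether $\Gamma^\star>\gamma$, even if $A$ is nilpotent. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm computes $\Gamma^\star$ to relative accuracy $\varepsilon$ in time polynomial in the input size and in $1/\varepsilon$.
\end{theorem}

The proof, in Appendix~\ref{app:hard}, uses Lemma~\ref{le:embedding} to encode the question of whether a polytope of matrices contains a singular matrix. We link this question to cliques through the Motzkin--Straus theorem \cite{motzkin1965}, following an idea of Gurvits and Olshevsky \cite{gurvits2009}.

\subsection{An Example in Closed Form}
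\label{subsec:example}
For $\theta\geq\sqrt2$, let
\begin{equation*}
A=\begin{bmatrix}0&\theta\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=I\,,\quad R=1\,.
\end{equation*}
We use superscripts for components and set $w_{-1}=0$. Completing squares gives
\begin{equation}
\label{eq:example}
\Reg_T=u_{T-1}^2+\frac12\sum_{t=0}^{T-2}\Big(2u_t+\theta w^{(2)}_{t-1}+w^{(1)}_t\Big)^2.
\end{equation}
If $T$ is known, the inputs $u_t=-\theta x^{(2)}_t/2$ for $t\leq T-2$ and $u_{T-1}=0$ achieve $\gamma_T^2\leq1/2$, for every $\theta$ and $T$.

Now let $T$ be unknown, and define
\begin{equation*}
\psi(k)=\max\Big\{k^2,\ \tfrac12\big(1+(\theta-2k)^2\big)\Big\}\,.
\end{equation*}
Under $u_t=-kx^{(2)}_t$, the terms of \eqref{eq:example} involve disjoint components of $\bw$, so $\Gamma^2\leq\psi(k)$. Conversely, take any causal policy, and let $-k$ be its input $u_1$ when $w_0=\col(0,1)$. Stopping at $T=2$ gives $\Gamma^2\geq k^2$. Stopping at $T=3$ with $w_1=\col(y,0)$ gives $2\Gamma^2\geq(\theta-2k+y)^2/(1+y^2)$ for all $y$. Hence $\Gamma^2\geq\psi(k)$. Minimizing over $k$, we obtain
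\begin{equation*}
\Gamma^\star=\Glin=\theta-\sqrt{(\theta^2-1)/2}\,,
\end{equation*}
which is unbounded in $\theta$. For $\theta=17$, the optimal regret per unit of energy is at most $1/2$ for every known horizon, and equals $25$ for an unknown one.

\section{Conclusion}
\label{sec:conclusion}
We studied policies that compete with the clairvoyant benchmarks of all horizons simultaneously, for unconstrained linear systems with positive definite quadratic costs. Two properties of regret-optimal control are lost in this setting: linear policies are no longer optimal, and the optimal level is NP-hard to compute. The loss is nevertheless limited. Linear policies are within a sharp factor of 9 in regret, and their optimal level is given by a semidefinite program. Our lower bound approaches 9 slowly as the dimension grows, and we do not know the best constant for a fixed dimension. Other open questions are whether an efficiently computable nonlinear policy always improves on the factor 9, and how large the price of linearity is under safety constraints.

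\appendix
\allowdisplaybreaks

\subsection{Proof of Lemma~\ref{le:facts}}
\label{app:facts}
(a) For fixed $\bw$, the weighted trajectories $(Q^{1/2}x_t,R^{1/2}u_t)_{t<T}$ of finite cost form a closed affine subspace of a Hilbert space, which is non-empty by stabilizability. The clairvoyant trajectory is its element of least norm. The difference of two trajectories is the undisturbed response to the difference of their inputs, so the claim is Pythagoras' theorem. If the cost of $\bu$ is infinite, both sides are infinite.

(b) For $\Sigma\succeq0$, let $[y]_\Sigma=y^\top\Sigma^\dagger y$ if $y$ is in the range of $\Sigma$, and $[y]_\Sigma=\infty$ otherwise. Set $\Sigma'=(I+\Sigma Q)^{-1}\Sigma$. Completing squares gives
\begin{multline*}
[x-\hat x]_\Sigma+x^\top Qx\\=\hat x^\top(Q^{-1}+\Sigma)^{-1}\hat x+[x-(I+\Sigma Q)^{-1}\hat x]_{\Sigma'}\,.
\end{multline*}
Further, the minimum of $[y]_{\Sigma'}+u^\top Ru$ subject to $Ay+Bu=y^+$ is $[y^+]_{A\Sigma'A^\top+BR^{-1}B^\top}$. By induction, the least value of $J_T$ subject to $x_T=x$ is
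\begin{equation*}
\textstyle\sum_{t<T}\hat x_t^\top\hat Q_t\hat x_t+[x-\hat x_T]_{\Sigma_T}\,.
\end{equation*}
Minimizing over $x$ gives the formula for $C_T$.

The matrix $\Sigma'=Q^{-1}-Q^{-1}(Q^{-1}+\Sigma)^{-1}Q^{-1}$ is monotone in $\Sigma$ and bounded by $Q^{-1}$. Hence $\Sigma_t$ increases to a fixed point $\Sigma_\infty$, which defines $\hat A$ and $\hat Q$. The same induction, started from $\Sigma_\infty$, shows that $\sum_{t<T}\xi_t^\top\hat Q\xi_t$ is the clairvoyant cost when $x_0$ can be chosen at the price $[x_0]_{\Sigma_\infty}$. Since $x_0=0$ is free, this is at most $C_T(\bw)$. Applying this bound to impulses at time zero gives $\sum_t\norm{\hat A^tw_0}^2<\infty$ for all $w_0$, so $\hat A$ is Schur stable.

(c) Let $P$ be the stabilizing solution of the Riccati equation of the linear quadratic regulator. Set $H=R+B^\top PB$, $K=H^{-1}B^\top PA$, $A_K=A-BK$, and
\begin{align*}
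Z_r&=\textstyle\sum_{j=0}^{r}A_K^jBH^{-1}B^\top(A_K^\top)^j\,,\\
\Pi&=\textstyle\sum_{j=0}^\infty(A_K^\top)^jP^2A_K^j\,.
\end{align*}
By \cite[Th.~2, Th.~4]{sabag2021}, on the doubly infinite time axis there is a linear time-invariant strictly causal policy $\bpi^\star_\infty$ with regret at most $\lambda_{\max}(Z_\infty\Pi)\norm{\bw}^2$. If $\bw$ vanishes at negative times, this policy is at rest at time zero. Requiring the same of the clairvoyant policy can only increase the clairvoyant cost. Hence $\gamma_\infty(\bpi^\star_\infty)^2\leq\lambda_{\max}(Z_\infty\Pi)$.

For the converse, let $\bw$ have finite support. Define $p_t=\sum_{j\geq0}(A_K^\top)^jPw_{t+j}$ and $\varphi_t(x)=x^\top Px+2x^\top A_K^\top p_t$. Then
\begin{multline}
\label{eq:squares}
\ell(x_t,u_t)+\varphi_{t+1}(x_{t+1})-\varphi_t(x_t)\\=\norm{H^{1/2}(u_t+Kx_t)+H^{-1/2}B^\top p_t}^2+\beta_t\,,
\end{multline}
where $\beta_t$ depends only on $\bw$ and vanishes for large $t$. A clairvoyant policy can cancel all the squares at finite cost. Since finite cost implies $x_t\to0$, the regret of a policy $\bpi$ with $\gamma_\infty(\bpi)<\infty$ is the sum of these squares. Such a policy has $\bpi(0)=0$. If $w_t=0$ for $t<r$, then $x_t=0$ and $u_t=0$ for $t\leq r$, and so $\Reg_\infty\geq p_r^\top Z_rp_r$. Taking the supremum over such $\bw$ of unit norm gives $\gamma_\infty(\bpi)^2\geq\lambda_{\max}(Z_r\Pi)$. Letting $r\to\infty$ concludes the proof.

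\subsection{Proof of Proposition~\ref{prop:gap}}
\label{app:gap}
A linear causal map is a strictly lower triangular matrix $V$. Since the $h_i$ form an orthonormal basis,
\begin{equation*}
\frac1L\sum_{i=1}^Lh_i^\top(N_i-V)h_i=3-\frac1L\operatorname{tr}V=3\,.
\end{equation*}
Hence $\norm{N_i-V}\geq3$ for some $i$. The choice $V=0$ attains this value, so $\glin=3$.

For the nonlinear map, set $\kappa=L^{1/4}\geq6$ and $\Psi(\vartheta)=\frac\kappa2\norm{\vartheta}_4^2$ on $\mathbb{R}^L$. Let $\phi_k\in\mathbb{R}^L$ collect the $k$-th entries of $h_1,\dots,h_L$, so that $\norm{\phi_k}_4^2=\kappa^{-2}$. Starting from $\vartheta_0=0$, we run the $4$-norm filter of \cite{kivinen2006} and output twice its prediction:
\begin{equation*}
\hat z_k=\nabla\Psi(\vartheta_k)^\top\phi_k\,,\quad\vartheta_{k+1}=\vartheta_k+(z_k-\hat z_k)\phi_k\,,\quad v_k=2\hat z_k\,.
\end{equation*}
This map is causal.

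The function $\Psi$ is continuously differentiable. For $\vartheta\neq0$, differentiation and the Cauchy--Schwarz inequality give
\begin{equation*}
y^\top\nabla^2\Psi(\vartheta)y\leq3\kappa\norm{\vartheta}_4^{-2}\textstyle\sum_i(e_i^\top\vartheta)^2(e_i^\top y)^2\leq3\kappa\norm{y}_4^2\,.
\end{equation*}
Therefore $\Psi(\vartheta+y)\leq\Psi(\vartheta)+\nabla\Psi(\vartheta)^\top y+\frac{3\kappa}{2}\norm{y}_4^2$ for all $\vartheta$ and $y$. Let $r=z-\hat z$. Summing this inequality along the recursion, we obtain
\begin{equation}
\label{eq:potential}
\frac\kappa2\norm{\vartheta_L}_4^2\leq\hat z^\top r+\frac{3}{2\kappa}\norm{r}^2\,.
\end{equation}
In particular,
\begin{equation*}
\norm{z}^2\geq\norm{r}^2+2\hat z^\top r\geq(1-3/\kappa)\norm{r}^2\geq\tfrac12\norm{r}^2\,.
\end{equation*}

Fix $i$, and let $c=h_i^\top z$ and $\mu=h_i^\top r$. Note that $\mu$ is the $i$-th entry of $\vartheta_L$, so $\mu^2\leq\norm{\vartheta_L}_4^2$. Since $N_iz-v=2r-z+2ch_i$, expanding the square and using \eqref{eq:potential} yields
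\begin{align*}
\norm{N_iz-v}^2&=\norm{z}^2-4\hat z^\top r+8c\mu\\
&\leq\norm{z}^2+\tfrac6\kappa\norm{r}^2-2\kappa\mu^2+8c\mu\\
&\leq\norm{z}^2+\tfrac6\kappa\norm{r}^2+\tfrac8\kappa c^2\leq\big(1+\tfrac{20}{\kappa}\big)\norm{z}^2\,.
\end{align*}

\subsection{Proof of Lemma~\ref{le:embedding}}
\label{app:embedding}
\emph{1) Construction:} Set $D=L+q-1$ and $\epsilon=\delta/(4\nu D^2)$. The system has registers $s^j=(\tilde v^j,\tilde z^j)\in\mathbb{R}^{La}\times\mathbb{R}^{Lb}$ for $j=1,\dots,D$, and we set $s^0\equiv0$. Each register has one slot for every $v_k$ and one for every $z_k$. The input has blocks $u^0,\dots,u^{L-1}\in\mathbb{R}^a$, and the disturbance has blocks $w^0,\dots,w^{D-1}\in\mathbb{R}^{L(a+b)}$. The dynamics are
\begin{equation*}
s^{j+1}_{t+1}=s^j_t+U_ju^j_t+W_jw^j_t\,,\qquad j=0,\dots,D-1\,.
\end{equation*}
For $j<L$, the matrix $U_j$ writes $u^j$ into the slot of $v_j$, and $W_j$ is diagonal, with entries $1$ on the slot of $z_j$ and $\epsilon$ elsewhere. For $j\geq L$, there is no input term and $W_j=\epsilon I$. In the coordinates $x^j=W_{j-1}^{-1}s^j$, this system has the form \eqref{eq:system} with $A$ nilpotent.

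The stage cost is $\epsilon^2\norm{u}^2+\sum_{j=1}^D\ell_j(s^j)$, where
\begin{equation*}
\ell_j(\tilde v,\tilde z)=c_j\norm{\tilde v-c_j^{-1}\Delta_j\tilde z}^2+\norm{\tilde z}^2\,.
\end{equation*}
Here $c_L=1$, and $c_j=\epsilon^2$ for $j\neq L$. Moreover, $\Delta_j=0$ for $j<L$, and $\Delta_{L+i-1}=N_i-N_{i-1}$ for $i=1,\dots,q$, with $N_0=0$. Each $\ell_j$ is positive definite, so Assumption~\ref{ass:standing} holds. The claims on dimensions and rationality follow by inspection.

\emph{2) Decomposition:} For $\tau\in\mathbb{Z}$, let episode $\tau$ consist of the variables $s^j_{\tau+j}$, $u^j_{\tau+j}$, and $w^j_{\tau+j}$, where variables at negative times are zero. The episodes partition the variables, evolve independently, and have additive costs. Within one episode, let $v$ collect the inputs and $\omega$ the disturbances. Let $z_j$ be the part of $w^j_{\tau+j}$ in the slot of $z_j$, so that $\norm{z}\leq\norm{\omega}$.

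The cost $J_T$ charges episode $\tau<T$ for the stages $j\leq h$, where $h=\min\{T-1-\tau,D\}$. Let $\rho_h(v,\omega)$ be the cost of these stages minus its minimum over all $v$. Then $\Reg_T$ is a sum of non-negative contributions, one per episode. The contribution equals $\rho_h$ if $\tau\geq0$. It is at most $\rho_h$ if $\tau<0$, because the clairvoyant policy then minimizes over fewer inputs.

\emph{3) Regret of one episode:} We claim that
\begin{alignat}{2}
\sqrt{\rho_h}&\leq\delta(\norm{v}+\norm{\omega})\,,&~~&h<L\,,\label{eq:early}\\
\big|\sqrt{\rho_h}-\norm{v-N_iz}\big|&\leq\delta(\norm{v}+\norm{\omega})\,,&&h=L+i-1\,.\label{eq:late}
\end{alignat}
Let $P_j$ be the projection that keeps the slots with index below $j$, so that $P_j=I$ for $j\geq L$. Then
\begin{equation*}
\tilde v^j=P_jv+\epsilon d_v^j\,,\qquad\tilde z^j=P_jz+\epsilon d_z^j\,,
\end{equation*}
where $d_v^j$ and $d_z^j$ depend only on $\omega$ and have norm at most $\sqrt D\norm{\omega}$. The terms $\norm{\tilde z^j}^2$ do not depend on $v$, and so do not affect $\rho_h$.

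If $h<L$, the remaining cost is non-negative and equals
\begin{equation*}
\epsilon^2\Big(\norm{v_0}^2+\sum_{j=1}^h\big(\norm{v_j}^2+\norm{\tilde v^j}^2\big)\Big)\leq\epsilon^2D\big(\norm{v}+\sqrt D\norm{\omega}\big)^2.
\end{equation*}
This proves \eqref{eq:early}. If $h=L+i-1$, the cost is $v^\top\Lambda v-2v^\top y$ plus terms independent of $v$, where $\Lambda=\epsilon^2I+\sum_{j=1}^hc_jP_j$ and
\begin{equation*}
y=N_iz+\epsilon\sum_{j=1}^h\big(\Delta_jd_z^j-c_jP_jd_v^j\big)\,.
\end{equation*}
Thus $I\preceq\Lambda\preceq(1+D\epsilon^2)I$ and $\norm{y-N_iz}\leq3\nu D^{3/2}\epsilon\norm{\omega}$. Since $\sqrt{\rho_h}=\norm{\Lambda^{1/2}v-\Lambda^{-1/2}y}$, the left-hand side of \eqref{eq:late} is at most
\begin{equation*}
D\epsilon^2(\norm{v}+\nu\norm{z})+3\nu D^{3/2}\epsilon\norm{\omega}\leq\delta(\norm{v}+\norm{\omega})\,.
\end{equation*}

\emph{4) From maps to policies:} The zero map has level at most $\nu$, so it suffices to consider causal maps with $g(f)\leq\nu$. Then $\norm{f(z)}\leq2\nu\norm{z}$. Apply $v=f(z)$ in every episode. As $f$ is causal and $f(0)=0$, this is consistent with zero inputs at negative times. It defines a causal policy, which is linear if $f$ is. By \eqref{eq:early} and \eqref{eq:late}, every episode contributes at most $(g(f)+3\nu\delta)^2\norm{\omega}^2$ at every horizon. Summing over the episodes gives $\Gamma\leq g(f)+3\nu\delta$.

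\emph{5) From policies to maps:} Let $\Gamma(\bpi)<\infty$. Feed $z$ into episode $0$, set all other disturbance components to zero, and let $f(z)$ collect the inputs that $\bpi$ applies in that episode. This map is causal, and is linear if $\bpi$ is. Taking $T=L+i$ and using \eqref{eq:late}, we find
\begin{align*}
\norm{f(z)-N_iz}&\leq\Gamma(\bpi)\norm{z}+\delta(\norm{f(z)}+\norm{z})\\
&\leq(\Gamma(\bpi)+2\nu\delta)\norm{z}+\delta\norm{f(z)-N_iz}\,.
\end{align*}
Hence $\Gamma(\bpi)\geq(1-\delta)g(f)-2\nu\delta$. Since $g^\star\leq\glin\leq\nu$, it follows that $\Gamma^\star\geq g^\star-3\nu\delta$ and $\Glin\geq\glin-3\nu\delta$.

\subsection{Proof of Theorem~\ref{th:sdp}}
\label{app:sdp}
For $\eta,\xi,w\in\mathbb{R}^n$, write
\begin{equation}
\label{eq:param}
\begin{aligned}
x&=Y\eta+M\xi\,,&x^+&=Ax+Bu+w\,,\\
u&=K_1\eta+K_2\xi\,,&\xi^+&=\hat A\xi+w\,.
\end{aligned}
\end{equation}
Then $x^+-M\xi^+=E\col(\eta,\xi,w)$. By a Schur complement, the first inequality in \eqref{eq:lmi} holds if and only if
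\begin{multline}
\label{eq:form}
2\zeta^\top(x^+-M\xi^+)-\zeta^\top Y\zeta+(\xi^+)^\top S\xi^+\\
\leq\eta^\top Y\eta+\xi^\top(S+\hat Q)\xi+\gamma^2\norm{w}^2-\ell(x,u)
\end{multline}
for all $\eta,\xi,w,\zeta\in\mathbb{R}^n$.

\emph{1) Sufficiency:} If \eqref{eq:lmi} holds, then $Y\succeq0$ and the range of $E$ lies in that of $Y$. Let $\eta_t=Y^\dagger(x_t-M\xi_t)$. Under \eqref{eq:controller}, induction gives $x_t=Y\eta_t+M\xi_t$ for all $t$. Define $V_t=\eta_t^\top Y\eta_t+\xi_t^\top S\xi_t\geq0$. Choosing $\zeta=\eta_{t+1}$ in \eqref{eq:form} yields
\begin{equation}
\label{eq:dissipation}
V_{t+1}-V_t+\ell(x_t,u_t)\leq\xi_t^\top\hat Q\xi_t+\gamma^2\norm{w_t}^2\,.
\end{equation}
We sum over $t<T$ and use $V_0=0$, $V_T\geq0$, and Lemma~\ref{le:facts}(b). This gives $\Reg_T\leq\gamma^2\norm{\bw}^2$ for every $T$.

\emph{2) Necessity:} Let $\bpi$ be linear with $\Gamma(\bpi)<\gamma$. We build a time-varying solution from the required supply \cite{willems1972} of the closed loop, and then average it over time.

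For $t\geq1$ and $\bw=\col(w_0,\dots,w_{t-1})$, define the quadratic form
\begin{equation*}
\sigma_t(\bw)=\gamma^2\norm{\bw}^2-\Reg_t(\bpi,\bw)\,.
\end{equation*}
With $\epsilon=\gamma^2-\Gamma(\bpi)^2>0$, we have $\epsilon\norm{\bw}^2\leq\sigma_t(\bw)\leq\gamma^2\norm{\bw}^2$. By Lemma~\ref{le:facts}(b),
\begin{equation}
\label{eq:supply}
\sigma_{t+1}=\sigma_t+\hat x_t^\top\hat Q_t\hat x_t+\gamma^2\norm{w_t}^2-\ell(x_t,u_t)\,.
\end{equation}
Write $x_t=\mathbf{X}_t\bw$, $u_t=\mathbf{U}_t\bw$, and $\hat x_t=\hat{\mathbf{X}}_t\bw$. The norms of $\mathbf{X}_t$ and $\mathbf{U}_t$ are bounded uniformly in $t$. Indeed, $\ell$ is positive definite, $\ell(x_t,u_t)\leq C_{t+1}+\gamma^2\norm{\bw}^2$, and $C_{t+1}$ is at most the cost of a fixed stabilizing feedback.

Equip $\mathbb{R}^{nt}$ with the inner product induced by $\sigma_t$, and let $\mathcal{N}_t=\ker\hat{\mathbf{X}}_t$. We define two linear maps. First, $\mathbf{a}_t\xi$ is the solution of $\hat{\mathbf{X}}_t\bw=\xi$ that minimizes $\sigma_t$, and is therefore orthogonal to $\mathcal{N}_t$. Since $\col(0,\dots,0,\xi)$ is a solution, $\epsilon\norm{\mathbf{a}_t\xi}^2\leq\gamma^2\norm{\xi}^2$. Second, $\mathbf{b}_t\eta\in\mathcal{N}_t$ is the vector that represents the functional $\bw\mapsto\eta^\top\mathbf{X}_t\bw$ on $\mathcal{N}_t$. It satisfies $\epsilon\norm{\mathbf{b}_t\eta}\leq\norm{\mathbf{X}_t}\norm{\eta}$. Now set
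\begin{gather*}
Y_t=\mathbf{X}_t\mathbf{b}_t\,,\quad M_t=\mathbf{X}_t\mathbf{a}_t\,,\quad\xi^\top S_t\xi=\sigma_t(\mathbf{a}_t\xi)\,,\\
K_{1,t}=\mathbf{U}_t\mathbf{b}_t\,,\qquad K_{2,t}=\mathbf{U}_t\mathbf{a}_t\,.
\end{gather*}
These matrices are uniformly bounded. Both $Y_t$ and $S_t$ are Gram matrices for $\sigma_t$, and so are symmetric and positive semidefinite.

We use two consequences of these definitions. First, any $\bw$ can be written as $\mathbf{a}_t\hat x_t+\mathbf{n}$ with $\mathbf{n}\in\mathcal{N}_t$. Orthogonality and $\sigma_t(\mathbf{n}-\mathbf{b}_t\zeta)\geq0$ then give, for every $\zeta$,
\begin{equation}
\label{eq:supply_lower}
\sigma_t(\bw)\geq2\zeta^\top(x_t-M_t\hat x_t)-\zeta^\top Y_t\zeta+\hat x_t^\top S_t\hat x_t\,.
\end{equation}
Second, the particular sequence $\bw=\mathbf{a}_t\xi+\mathbf{b}_t\eta$ produces $\hat x_t=\xi$, $x_t=Y_t\eta+M_t\xi$, and $u_t=K_{1,t}\eta+K_{2,t}\xi$. For this sequence, $\sigma_t(\bw)=\eta^\top Y_t\eta+\xi^\top S_t\xi$.

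Append $w_t=w$ to this sequence, and combine \eqref{eq:supply} with \eqref{eq:supply_lower} at time $t+1$. We obtain
\begin{multline}
\label{eq:form_t}
2\zeta^\top(x^+-M_{t+1}\xi^+)-\zeta^\top Y_{t+1}\zeta+(\xi^+)^\top S_{t+1}\xi^+\\
\leq\eta^\top Y_t\eta+\xi^\top(S_t+\hat Q_t)\xi+\gamma^2\norm{w}^2-\ell(x,u)\,,
\end{multline}
where $x,u,x^+,\xi^+$ are given by \eqref{eq:param} with $Y_t,M_t,K_{1,t},K_{2,t},\hat A_t$.

Let $\Theta_t=(Y_t,S_t,M_t,K_{1,t},K_{2,t})$. By boundedness, the averages $\frac1N\sum_{t=1}^N\Theta_t$ converge along a subsequence to some $\Theta=(Y,S,M,K_1,K_2)$ with $S\succeq0$. The averages of $\Theta_{t+1}$ have the same limit. Fix $\eta,\xi,w,\zeta$. Replacing $(\hat A_t,\hat Q_t)$ by $(\hat A,\hat Q)$ changes \eqref{eq:form_t} by an amount that tends to zero as $t\to\infty$. After this replacement, the left-hand side minus the right-hand side is a fixed convex function of $(\Theta_t,\Theta_{t+1})$, because $\ell(x,u)$ is convex and all other terms are affine. Averaging over $t$, applying Jensen's inequality, and passing to the limit gives \eqref{eq:form} for $\Theta$. Hence \eqref{eq:lmi} is feasible.

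\emph{3) Stability:} Let $P$ and $K$ be as in Appendix~\ref{app:facts}. Take $Y=(2P)^{-1}$, $K_1=-KY$, and $S=0$, $M=0$, $K_2=0$. After maximizing over $\zeta$, inequality \eqref{eq:form} follows from
\begin{equation*}
4w^\top PA_Kx+2w^\top Pw\leq\ell(x,-Kx)+\gamma^2\norm{w}^2\,,
\end{equation*}
which holds for large $\gamma$. Given any $\gamma>\Glin$, take a solution at a level strictly between $\Glin$ and $\gamma$. A convex combination that puts a small weight on the solution just constructed is feasible at level $\gamma$ and has $Y\succ0$.

If $Y\succ0$, then \eqref{eq:dissipation} holds from every initial condition $(x_0,\xi_0)$. With $\bw=0$, the filter state decays exponentially, so $\sum_t\ell(x_t,u_t)<\infty$ and $x_t\to0$. The closed loop is linear and time-invariant, and is thus exponentially stable.

\subsection{Proof of Theorem~\ref{th:hard}}
\label{app:hard}
We reduce from the clique problem. Let $G$ be the adjacency matrix of a graph on $d$ vertices, and let $2\leq k\leq d$. The Motzkin--Straus theorem \cite{motzkin1965} states that the maximum of $p^\top Gp$ over probability vectors $p$ is $1-1/k_{\max}$, where $k_{\max}$ is the size of a largest clique.

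For $z_0=\col(\alpha,y)\in\mathbb{R}\times\mathbb{R}^d$, define integer matrices $X_1,\dots,X_d$ by
\begin{equation*}
X_iz_0=k\col\big(y-\alpha e_i,~e_i^\top Gy-(1-1/k)\alpha\big)\,.
\end{equation*}
Their entries are at most $d$ in absolute value. With $\nu=d(d+1)$, the integer matrix $\nu^2I-X_i^\top X_i$ is therefore diagonally dominant with non-negative diagonal. Hence it can be written as $\bar X_i^\top\bar X_i$, where each row of $\bar X_i$ has the form $e_j^\top$ or $e_j^\top\pm e_l^\top$ with $j\neq l$. Comparing traces shows that there are at most $\nu^2(d+1)$ rows, and we pad with zero rows to reach this number.

Take $L=2$ and the $2d$ targets
\begin{equation*}
N_i^\pm z=\col(0,O_i^\pm z_0)\,,\qquad O_i^\pm=\col(X_i,\pm\bar X_i)\,.
\end{equation*}
By construction, $\norm{O_i^\pm z_0}=\nu\norm{z_0}$. An optimal causal map sets $v_0=0$, and takes as $v_1$ the center of the smallest ball containing the points $O_i^\pm z_0$. For points $o_j$ of norm $\nu$, the minimax theorem gives
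\begin{equation*}
\min_v\max_j\norm{v-o_j}^2=\nu^2-\min_p\norm{\textstyle\sum_jp_jo_j}^2\,,
\end{equation*}
where $p$ ranges over probability vectors. Splitting each weight equally between the two signs cancels the $\bar X_i$. Consequently, $(g^\star)^2=\nu^2-\chi^2$, where $\chi$ is the minimum, over unit vectors $z_0$ and probability vectors $p\in\mathbb{R}^d$, of the norm of
\begin{equation*}
\textstyle\sum_ip_iX_iz_0=k\col\big(y-\alpha p,~p^\top Gy-(1-1/k)\alpha\big)\,.
\end{equation*}

If the graph has a clique of size $k$, let $p$ be uniform on it and let $z_0$ be proportional to $\col(1,p)$. This gives $\chi=0$, and hence $g^\star=\nu$.

Otherwise, every $p$ satisfies $1-1/k-p^\top Gp\geq\frac{1}{k(k-1)}\geq d^{-2}$. At a minimizer, we have $\norm{y-\alpha p}\leq\chi$ and $|p^\top Gy-(1-1/k)\alpha|\leq\chi$. Since $\norm{Gp}\leq\sqrt d$, it follows that $|\alpha|d^{-2}\leq(1+\sqrt d)\chi\leq2d\chi$. Thus
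\begin{equation*}
1\leq|\alpha|+\norm{y}\leq2|\alpha|+\chi\leq5d^3\chi\,.
\end{equation*}
Setting $\lambda=1/(200d^6\nu)$, we obtain $g^\star\leq\nu-\chi^2/(2\nu)\leq\nu-4\lambda$.

Finally, we apply Lemma~\ref{le:embedding} with $\delta=\lambda/(3\nu)$. In polynomial time, this produces a system with $\Gamma^\star\geq\nu-\lambda$ if there is a clique of size $k$, and $\Gamma^\star\leq\nu-3\lambda$ otherwise. Deciding whether $\Gamma^\star>\nu-2\lambda$ therefore solves the clique problem. Since $\nu/\lambda$ is polynomial in $d$, the claim on relative accuracy follows as well.

\end{document}
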